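# Sequential Bayesian Quadrature is Near-Optimal Without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Bayesian quadrature (SBQ) greedily selects the nodes that most reduce the posterior variance of an integral. This objective is not submodular, and existing comparisons with the best design become vacuous when candidate nodes can be close together. We prove a constant-factor guarantee that is uniform over targets, budgets, length-scales and noise levels. For the Gaussian kernel in $d$ dimensions, and any candidate set containing the support of the target, the worst-case fraction of the optimal variance reduction achieved by SBQ is $(3/4)^d$, up to a factor $\mathcal O(d)$. In the plane it exceeds $0.23$. A guarantee depending only on $d$ holds for all Gaussian scale mixtures, including the Matérn kernels. For rational quadratic kernels the guarantee is independent of dimension. For the Gaussian kernel, no polynomial-time algorithm has a dimension-free guarantee unless P = NP.

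## 1 INTRODUCTION

**The problem: Choosing nodes.** Bayesian quadrature (O'Hagan, 1991) places a Gaussian process prior on an integrand and infers its integral against a target distribution $p$. Observing the integrand on a set $A$ lowers the variance of the integral by an amount $F(A)$. With a budget of $N$ evaluations, the best achievable reduction is

$$F_N^*=\sup_{A\subset\mathbb R^d,\ |A|\le N}F(A).$$

Since this optimisation is difficult, nodes are usually chosen one at a time. We want to know how much is lost by doing so.

Huszár & Duvenaud (2012) raised this question when they identified SBQ as a weighted form of kernel herding. If $F$ were submodular, $N$ greedy steps would achieve $(1-1/e)F_N^*$ (Nemhauser et al., 1978). They observed that it is not. Using Krause & Cevher (2010), they obtained this bound with an additive loss proportional to $N$ times the largest correlation between two candidates. On a continuous domain that loss exceeds the entire prior variance, and they left stronger guarantees to future work. Later bounds replace correlations by eigenvalues of kernel matrices, and also degenerate as candidates approach one another.

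**Summary of contributions.** We show that greedy selection has a constant-factor guarantee without any such condition. Submodularity would give $F(A)\le F(B)+|A|\Delta(B)$, where $\Delta(B)$ is the best gain from adding one candidate to $B$. When the candidates include the support of $p$, we prove instead that

$$\sqrt{F(A)}\le\sqrt{F(B)}+\sqrt{\Gamma\,|A|\,\Delta(B)},\tag{1}$$

with $\Gamma$ independent of $p$, $A$ and $B$. It follows that $N$ steps of SBQ achieve at least $F_N^*/(4\Gamma)$, and that $4\Gamma N/\varepsilon$ steps achieve $(1-\varepsilon)F_N^*$. The competing rule may have arbitrarily close nodes and arbitrarily large signed weights.

Second, we bound $\Gamma$. It is at most $(4/3)^d$ for the Gaussian kernel and $8\cdot18^d$ for every Gaussian scale mixture. For rational quadratic kernels it is bounded independently of $d$.

We then show that the exponential rate for the Gaussian kernel is exact. The worst-case approximation ratio of SBQ lies between

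$$\tfrac14\,(3/4)^d\qquad\text{and}\qquad150\,d\,(3/4)^d.$$

Moreover, obtaining any constant ratio in all dimensions is NP-hard.

## 2 SEQUENTIAL BAYESIAN QUADRATURE

### 2.1 Variance Reduction

Throughout, $k$ is a continuous positive semidefinite kernel on $\mathbb R^d$ with $k\ge0$ and $k(x,x)=1$. Its reproducing kernel Hilbert space is $\mathcal H$, and $k_x=k(x,\cdot)$. For a finite measure $\nu$ we write $\mu_\nu=\int k_x\,\nu(dx)$, and we abbreviate $\mu=\mu_p$. The *Gaussian kernel* is $e^{-|x-y|^2/2}$. Other length-scales, including anisotropic ones, follow by a linear change of variables.

Let $P_A$ be the orthogonal projection onto $\operatorname{span}\{k_a:a\in A\}$. The posterior variance of the integral is $\|\mu-P_A\mu\|^2$, the squared maximum mean discrepancy of the optimally weighted rule (Huszár & Duvenaud, 2012). Hence

$$F(A)=\|P_A\mu\|^2=\max\{\langle\mu,f\rangle^2:f\in\operatorname{span}\{k_a:a\in A\},\ \|f\|\le1\}.\tag{2}$$

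With $r_B=\mu-P_B\mu$, the gain from one more node is

$$F(B\cup\{x\})-F(B)=\frac{r_B(x)^2}{\|k_x-P_Bk_x\|^2}\ge r_B(x)^2,\tag{3}$$

where $0/0=0$. SBQ starts from $B_0=\emptyset$ and forms $B_{n+1}$ by adding a maximiser of this gain over a candidate set $\mathcal X$. Inexact maximisation is covered in Section 3.2.

### 2.2 Submodularity and Convergence Rates

Das & Kempe (2011) proved greedy guarantees in terms of the *submodularity ratio*, which compares a sum of individual gains with the joint gain. They bounded this ratio below by the smallest eigenvalues of submatrices of the covariance. Khanna et al. (2019) applied this approach to SBQ, and Gurumoorthy et al. (2019) to rules with non-negative weights. Related bounds for Bayesian design deteriorate as the observation noise vanishes (Bian et al., 2017).

The submodularity ratio cannot give a uniform guarantee here. Take the Gaussian kernel on the line and $p=\frac12(\delta_{-a}+\delta_a)$ with $0<a\le1$. SBQ first picks $0$. Adding both $a$ and $-a$ would then remove all the remaining variance, but by (3) either one alone removes only a fraction $(1-e^{-a^2})/2$ of it. The ratio tends to zero with $a$.

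A separate line of work studies convergence rates. The posterior variance of SBQ is $\mathcal O(1/n)$ (Santin et al., 2022; see also Mahsereci & Karvonen, 2026). For Sobolev kernels and doubling targets, the optimal order has recently been established (arXiv:2612.30488). These results describe decay in $n$ for a given target. They do not provide a ratio that is uniform over targets, since for a target spread over many length-scales even the prior variance can be far below $1/n$.

## 3 RELATING SIGNED AND POSITIVE WEIGHTS

Greedy methods compete well against rules whose weights have small $\ell^1$ norm (Barron et al., 2008). Optimal quadrature weights admit no such bound. We use the positivity of $p$ to replace any signed rule by a positive measure that does at least as well, and whose mass is controlled by the number of nodes.

### 3.1 A Positive Replacement

Call a finitely supported non-negative measure $\omega$ *admissible* if $\mu_\omega\le1$ on the support of $\omega$. For a non-empty set $Y\subseteq\mathbb R^d$, let $\Gamma_Y\in[1,\infty]$ be the least constant such that

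$$\int f\,d\omega\le\sqrt{\Gamma_YN}\,\|f\|\tag{4}$$

for every admissible $\omega$ on $Y$, every $N$, and every $f=\sum_{i=1}^Nw_ik_{a_i}$ with $a_i\in\mathbb R^d$ and $w_i\in\mathbb R$. In this section $\Gamma$ denotes any finite upper bound on $\Gamma_Y$.

The next proof uses two classical constructions of potential theory: projection onto the cone of positive measures, and the equilibrium measure (see Fuglede, 1960). We need them only on finite sets.

**Proposition 1.** *Let $f$ be a combination of $N$ kernels and let $S\subseteq Y$ be finite. There is a non-negative measure $\nu$ on $S$ such that*

$$\mu_\nu\ge f\ \text{on }S,\qquad\|\mu_\nu\|^2+\|f-\mu_\nu\|^2=\|f\|^2,\qquad\nu(S)\le\sqrt{\Gamma N}\,\|f\|.$$

*Proof.* For a function $h$ on a finite set, minimise $\|\mu_\nu\|^2-2\int h\,d\nu$ over non-negative measures on that set. A minimiser exists because $\|\mu_\nu\|^2\ge\sum_y\nu(\{y\})^2$. The first-order conditions say that $\mu_\nu\ge h$ on the set, with equality on the support of $\nu$.

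Apply this to $h=f$ on $S$. Then $\langle f-\mu_\nu,\mu_\nu\rangle=\int(f-\mu_\nu)\,d\nu=0$, which gives the first two claims.

If $\nu\ne0$, apply it again to $h=1$ on the support of $\nu$. This gives an admissible $\omega$, carried by that support, with $\mu_\omega\ge1$ there. By symmetry of $k$,

$$\nu(S)\le\int\mu_\omega\,d\nu=\int\mu_\nu\,d\omega=\int f\,d\omega.\tag{5}$$

The last claim follows from (4). ∎

### 3.2 The Greedy Guarantee

Define

$$\gamma(B)=\sup_{y\in Y}r_B(y)_+,\qquad\delta_Y=\inf_q\|\mu-\mu_q\|,$$

where $q$ ranges over finitely supported non-negative measures on $Y$. The empirical measure $q$ of $M$ independent draws from $p$ satisfies $\mathbb E\|\mu-\mu_q\|^2\le1/M$. Thus $\delta_Y=0$ when $Y$ contains the support of $p$. If $Y$ is a pool of $M$ such draws, as in the experiments of Huszár and Duvenaud, then $\mathbb E\delta_Y^2\le1/M$.

**Proposition 2.** *For all finite $A,B\subset\mathbb R^d$,*

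$$\sqrt{F(A)}\le\sqrt{F(B)}+\sqrt{\Gamma|A|}\;\gamma(B)+\delta_Y.$$

*Proof.* Let $f$ be a unit vector in the span of the kernels centred in $A$. Let $q$ be a non-negative measure on a finite $S\subseteq Y$, and take $\nu$ from Proposition 1. Then

$$\langle\mu,f\rangle=\langle P_B\mu,\mu_\nu\rangle+\int r_B\,d\nu+\langle\mu-\mu_q,f-\mu_\nu\rangle+\int(f-\mu_\nu)\,dq.$$

The four terms are at most $\sqrt{F(B)}$, $\sqrt{\Gamma|A|}\,\gamma(B)$, $\|\mu-\mu_q\|$ and $0$, respectively. Take the infimum over $q$ and use (2). ∎

Together with (3), this proves (1). To iterate it, define $\rho(t)\in[0,1)$ by

$$\int_0^{\rho(t)}\frac{dx}{(1-\sqrt x)^2}=t.$$

The integrand is increasing and is at most $4/(1-x)^2$. Therefore

$$\rho(t)\ge\frac{t}{(1+\sqrt t)^2},\qquad\rho(t)\ge\frac{t}{t+4}.\tag{6}$$

The integral equals $2(v-1-\log v)$ with $v=1/(1-\sqrt\rho)$. This gives $\rho(1)>0.33$, $\rho(3/4)>0.28$ and $\rho(9/16)>0.23$.

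**Theorem 1.** *If $Y\subseteq\mathcal X$, then for every target $p$ and all $n,N\ge1$,*

$$F(B_n)\ge\rho\!\left(\frac{n}{\Gamma N}\right)\left(\sqrt{F_N^*}-\delta_Y\right)_+^2.$$

*In particular, if $Y$ contains the support of $p$,*

$$F(B_N)\ge\frac{F_N^*}{4\Gamma},\qquad F(B_n)\ge\frac{n}{n+4\Gamma N}\,F_N^*.$$

*Proof.* Put $G=(\sqrt{F_N^*}-\delta_Y)_+^2$. We may assume $F(B_n)<G$. Let $x_j=F(B_j)/G$. By (3) and Proposition 2, for $j<n$,

$$x_{j+1}-x_j\ge\frac{\gamma(B_j)^2}{G}\ge\frac{(1-\sqrt{x_j})^2}{\Gamma N}.$$

Hence $\int_{x_j}^{x_{j+1}}(1-\sqrt x)^{-2}dx\ge1/(\Gamma N)$. Sum over $j$, and use (6) for the last two bounds. ∎

The proof needs only that each step gains at least $\gamma(B_j)^2$. It therefore also covers the herding step, which maximises $r_{B_j}$ and then recomputes the optimal weights. If each step gains at least $\theta\gamma(B_j)^2$, the theorem's first bound holds with $\rho(\theta n/(\Gamma N))$.

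### 3.3 Non-negative Competitors and Noisy Observations

Suppose the competing rule $f=\sum_{i\le N}w_ik_{a_i}$ has nodes in $\mathcal X$ and weights $w_i\ge0$. Then $\sum_iw_i\le\sqrt N\|f\|$, because $k\ge0$. We can take $Y=\mathcal X$ and $\nu=\sum_iw_i\delta_{a_i}$ in the proof of Proposition 2, and its last two terms vanish. So, for every kernel considered here, $N$ steps of SBQ achieve at least the fraction $\rho(1)>0.33$ of the reduction $\|\mu\|^2-\|\mu-f\|^2$ made by any such rule. The constant $\Gamma$ accounts only for the competitor's negative weights.

Theorem 1 also holds unchanged when observations have independent noise of variance $\sigma^2$, with repeated nodes allowed. Let $w$ be the posterior weights for $A$ and put $f_A=\sum_iw_ik_{a_i}$. Then

$$F(A)=\langle\mu,f_A\rangle=\|f_A\|^2+\sigma^2|w|^2.$$

With $r_B=\mu-f_B$, each greedy step gains at least $\gamma(B)^2/(1+\sigma^2)$.

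The case $N=1$ of (4) gives $\mu_\omega\le\sqrt\Gamma$ everywhere. Thus (5), applied to $f_A$, also gives $\nu(S)\le\sqrt{\Gamma N}\,|w|$. Combining the two mass bounds,

$$(1+\sigma^2)\,\nu(S)^2\le\Gamma NF(A).$$

The decomposition in Proposition 2, with $f=f_A$ and with $f_B$ in place of $P_B\mu$, now yields that proposition with $\gamma(B)/\sqrt{1+\sigma^2}$ in place of $\gamma(B)$. The same recursion follows.

## 4 BOUNDING $\Gamma$

We need to bound (4) using only the number of nodes. Our tool is a consequence of Vybíral's (2020) refinement of the Schur product theorem, whose proof we include. We write $\circ$ for the entrywise product.

**Proposition 3.** *If $N\times N$ matrices satisfy $0\preceq T\preceq cG$ with $c>0$, then for all $w\in\mathbb R^N$,*

$$\Big(\sum_iw_iT_{ii}\Big)^2\le Nc^2\,w^\top(G\circ G)\,w.$$

*Proof.* Let $Q=T^{1/2}\operatorname{diag}(w)T^{1/2}$. The left side is $(\operatorname{tr}Q)^2\le N\operatorname{tr}Q^2=Nw^\top(T\circ T)w$. The Schur product theorem gives $T\circ T\preceq c\,T\circ G\preceq c^2G\circ G$. ∎

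### 4.1 The Gaussian Kernel

**Theorem 2.** *For the Gaussian kernel, $\Gamma_{\mathbb R^d}\le(4/3)^d$.*

*Proof.* Let $\omega=\sum_jm_j\delta_{y_j}$ be admissible, with $m_j>0$. The matrix $(\sqrt{m_im_j}\,k(y_i,y_j))$ is similar to $(k(y_i,y_j)m_j)$, which is non-negative with row sums at most one. Its eigenvalues are therefore at most one. As it is the Gram matrix of the vectors $\sqrt{m_j}\,k_{y_j}$, we obtain

$$\int g^2\,d\omega\le\|g\|^2\qquad\text{for all }g\in\mathcal H.\tag{7}$$

For a standard normal vector $\xi$, set

$$u_a=2^{d/2}\,\mathbb E\,k_{a+\xi}=e^{-|\cdot-a|^2/4}.$$

These functions belong to $\mathcal H$, and a Gaussian integral gives

$$\langle u_a,u_b\rangle=(4/3)^{d/2}e^{-|a-b|^2/6}.$$

Given nodes $a_1,\dots,a_N$, let $G_s=(e^{-s|a_i-a_j|^2})_{ij}$. Applying (7) to combinations of the $u_{a_i}$ shows that the matrix $J_{ij}=\int u_{a_i}u_{a_j}\,d\omega$ satisfies $0\preceq J\preceq(4/3)^{d/2}G_{1/6}$. Consequently $T=J\circ G_{1/12}$ satisfies

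$$0\preceq T\preceq(4/3)^{d/2}G_{1/4},\qquad T_{ii}=\mu_\omega(a_i).$$

Since $G_{1/4}\circ G_{1/4}=G_{1/2}$ is the kernel matrix, Proposition 3 gives (4). ∎

### 4.2 Scale Mixtures

Now let $k(x,y)=\varphi(|x-y|)$, where $\varphi(r)=\int e^{-sr^2}\Lambda(ds)$ for a probability measure $\Lambda$ on $(0,\infty)$. This family includes all Matérn, powered exponential and rational quadratic kernels.

**Theorem 3.** *For any such kernel the following hold.*

*(a) $\Gamma_{\mathbb R^d}\le8\cdot18^d$.*

*(b) If $\varphi(r/\sqrt8)\le D\varphi(r)$ for all $r$, then $\Gamma_{\mathbb R^d}\le8D^2$ in every dimension. For $\varphi(r)=(1+r^2/\ell^2)^{-\beta}$ this bound is $8\cdot64^\beta$.*

*(c) Suppose that, for every $R\ge\ell$, the part of $Y$ in any ball of radius $R$ can be covered by $C(R/\ell)^m$ sets of diameter at most $\ell$. Then*

$$\Gamma_Y\le\frac{8C^2}{\varphi(\ell)^2}\Big(1+\sum_{j\ge0}2^{(j+1)m}\varphi(2^j\ell/\sqrt2)\Big)^2.$$

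For Gaussian and Matérn kernels the sum in (c) converges. The guarantee then depends on the intrinsic dimension of the target, although the competitor may use the whole ambient space.

*Proof.* Fix an admissible $\omega\ne0$ and $f=\sum_{i\le N}w_ik_{a_i}$, and keep the notation $G_s$.

*Reduction to one scale.* Split $\Lambda=\frac12(\Lambda_-+\Lambda_+)$ at a median $s_0$, with probability measures $\Lambda_-$ on $(0,s_0]$ and $\Lambda_+$ on $[s_0,\infty)$. For $t\ge s_0$, put

$$\Lambda_t=\tfrac12(\Lambda_-+\delta_t),\qquad\varphi_t(r)=\int e^{-sr^2}\Lambda_t(ds),\qquad h_t(x)=\int\varphi_t(|x-y|)\,\omega(dy).$$

Then $\Lambda_t$ is carried by $(0,t]$, and

$$\varphi_t(r)\le\int e^{-sr^2}\Lambda_-(ds)\le2\varphi(r),\qquad\int h_t\,\Lambda_+(dt)=\mu_\omega.$$

Suppose that for each $t$ there is a matrix with diagonal $h_t(a_i)$ and $0\preceq T\preceq cG_{t/2}$. Jensen's inequality and Proposition 3 give

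$$\Big(\int f\,d\omega\Big)^2\le Nc^2\int w^\top G_tw\;\Lambda_+(dt)\le2Nc^2\|f\|^2.\tag{8}$$

We construct such matrices in two ways.

*Part (a).* We first show that $\mu_\omega\le3^d$ everywhere, a form of Ugaheri's (1950) maximum principle. Fix $x$ outside the support of $\omega$. Choose a nearest support point $y_1$, discard all support points $y$ with $|y-y_1|\le|y-x|$, and repeat on the rest.

Since $\varphi$ decreases, the $i$th discarded group contributes at most $\mu_\omega(y_i)\le1$ to $\mu_\omega(x)$. For $i<j$ we have $|y_j-y_i|>|y_j-x|\ge|y_i-x|$, so the angle at $x$ exceeds $60^\circ$. The unit vectors from $x$ towards the $y_i$ are thus more than distance one apart. Comparing volumes, there are at most $3^d$ of them.

Now let $\psi_a(u)=(2t/\pi)^{d/4}e^{-t|u-a|^2}$, so that $\int\psi_{a_i}\psi_{a_j}\,du=(G_{t/2})_{ij}$. Define

$$b(u)=\iint\Big(1-\frac{s}{2t}\Big)^{-d/2}\exp\Big(-\frac{s|u-y|^2}{1-s/(2t)}\Big)\Lambda_t(ds)\,\omega(dy).$$

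Gaussian convolution gives $\int b\,\psi_a^2\,du=h_t(a)$. Also $0\le b\le2^{d/2}h_t\le2\cdot2^{d/2}3^d$. Hence $T_{ij}=\int b\,\psi_{a_i}\psi_{a_j}\,du$ has the required properties with $c=2\cdot18^{d/2}$, and (8) proves (a).

*Parts (b) and (c).* Let

$$V=\sup_x\int\varphi(|x-y|/\sqrt2)\,\omega(dy),$$

and consider the kernel

$$T(x,x')=\iint e^{-\frac s2|x-y|^2}\,e^{-\frac{t-s}2|x-x'|^2}\,e^{-\frac s2|x'-y|^2}\,\Lambda_t(ds)\,\omega(dy).$$

It is positive semidefinite, and $T(x,x)=h_t(x)$. Completing the square in $x'$ writes the integrand as $\chi\,e^{-\frac t2|x'-z|^2}$, where $z=x+\frac st(y-x)$ and

$$0\le\chi=\chi(x,y,s)\le e^{-\frac s2|x-y|^2}.$$

Define an operator on finite signed measures by

$$L\alpha=\iiint\chi\,\delta_z\;\Lambda_t(ds)\,\omega(dy)\,\alpha(dx).$$

It increases total variation by at most a factor $2V$. For the inner product $\langle\alpha,\alpha'\rangle_t=\iint e^{-\frac t2|x-x'|^2}d\alpha\,d\alpha'$, we have $\langle L\alpha,\alpha'\rangle_t=\iint T\,d\alpha\,d\alpha'$. In particular $L$ is symmetric.

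We use the standard argument for symmetrisable operators (Lax, 1954). Iterating $\|L\alpha\|_t^2\le\|\alpha\|_t\|L^2\alpha\|_t$ gives

$$\|L\alpha\|_t\le\|\alpha\|_t^{1-2^{-j}}\,\|L^{2^j}\alpha\|_t^{2^{-j}}\le2V\,\|\alpha\|_t^{1-2^{-j}}\,\|\alpha\|_{\rm TV}^{2^{-j}}.$$

Letting $j\to\infty$ shows that $(T(a_i,a_j))\preceq2V\,G_{t/2}$. So (8) holds with $2c^2=8V^2$, and it remains to bound $V$.

For (b), let $y_0$ be a support point nearest to $x$. Every support point $y$ satisfies $|y-y_0|\le2|y-x|$. Therefore $\varphi(|x-y|/\sqrt2)\le D\varphi(|y-y_0|)$, and $V\le D$.

For (c), admissibility implies that a set of diameter at most $\ell$ has $\omega$-mass at most $1/\varphi(\ell)$. Sum over the ball of radius $\ell$ about $x$ and the dyadic shells around it. ∎

## 5 LOWER BOUNDS

In this section $k$ is the Gaussian kernel. The algorithm and its competitor both choose from the same finite candidate set.

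### 5.1 The Exponential Rate is Exact

For a target spread over a sphere, the mean element can be exponentially larger at the centre than on the sphere. A tight cluster of nodes near the sphere can exploit this by extrapolating to the centre, although each node is of little use alone.

**Theorem 4.** *For every $d\ge4$ there is a finitely supported target such that, with $\mathcal X=\operatorname{supp}p$ and $N=3d$, every run of SBQ satisfies*

$$F(B_N)\le150\,d\,(3/4)^d\max_{A\subseteq\mathcal X,\ |A|\le N}F(A).$$

*Proof.* Let $u$ be uniform on the sphere about the origin of radius $R$, where $R^2=2(d-3)/3$. Write $m=\mu_u(0)=e^{-R^2/2}$, and let $\eta$ be the value of $\mu_u$ on the sphere. Then

$$\frac\eta m=c_d\int_{-1}^1e^{(d-3)\psi(t)}\,dt,\qquad\psi(t)=\tfrac23\big(t-\tfrac12\big)+\tfrac12\log(1-t^2),$$

where the normalising constant satisfies $c_d\le\sqrt{d/(2\pi)}$. We have $\psi(\frac12)=\frac12\log\frac34$, $\psi'(\frac12)=0$ and $\psi''\le-1$. Therefore

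$$\eta^2\le\frac d{d-3}\,(3/4)^{d-3}m^2\le9.5\,(3/4)^dm^2.\tag{9}$$

Let $e$ be a unit vector. On the ray $\{(R+t)e:t\ge0\}$ we have $\mu_u\le\eta$, since moving outwards increases the distance to every point of the sphere. For all real $t$,

$$k_{(R+t)e}=e^{-t^2/2}\sum_{j\ge0}\frac{t^j}{\sqrt{j!}}\,g_j,\qquad g_j(x)=\frac{(x\cdot e-R)^j}{\sqrt{j!}}\,k_{Re}(x),$$

and the $g_j$ are orthonormal in $\mathcal H$. Taking $t=-R$, the squared distance from $k_0$ to $\operatorname{span}\{g_j:j<N\}$ is a Poisson tail:

$$m^2\sum_{j\ge N}\frac{R^{2j}}{j!}\le m^2\exp(N)\Big(\frac{R^2}{N}\Big)^N<\frac{m^2}{400}.$$

As $N$ distinct values $t\ge0$ tend to zero, the divided differences of $e^{t^2/2}k_{(R+t)e}$ converge in $\mathcal H$ to $g_j/\sqrt{j!}$ for $j<N$. So some set $A$ of $N$ points on the ray satisfies $\|k_0-P_Ak_0\|\le m/10$. Since $\|\mu_u\|\le1$,

$$\|P_A\mu_u\|\ge\langle\mu_u,P_Ak_0\rangle\ge0.9\,m.$$

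Approximate $\mu_u$ in $\mathcal H$ using a finitely supported measure $u'$ on the sphere together with $A$, giving positive mass to each point of $A$. If the approximation is close enough, then $\mu_{u'}\le1.5\eta$ on the support of $u'$ and $\|P_A\mu_{u'}\|\ge0.89m$.

Take the target to be $u'+2\eta\sum_{i=1}^N\delta_{b_i}$. Normalising it affects neither the choices of SBQ nor ratios of $F$. Let the $b_i$ move arbitrarily far from the origin and from each other.

As long as only points $b_i$ have been selected, the gain at an unused $b_i$ tends to $4\eta^2$. Every other gain has limit at most $2.25\eta^2$. For large separations SBQ therefore selects exactly $b_1,\dots,b_N$, and $F(B_N)\to4N\eta^2$. By (9), the limit of $F(B_N)/F(A)$ is at most

$$\frac{12d\cdot9.5}{0.89^2}\,(3/4)^d<150\,d\,(3/4)^d.\qquad∎$$

### 5.2 Other Algorithms

Some dependence on dimension is unavoidable for every efficient method. We use Khachiyan's (1995) theorem that it is NP-hard to decide whether a given set of rational points in $\mathbb R^D$ contains $D+1$ affinely dependent points, when $D$ is part of the input.

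**Theorem 5.** *Fix $c>0$. Consider inputs consisting of a dimension $d$, a finite set $\mathcal X\subset\mathbb Q^d$, a uniform target on a subset of $\mathcal X$, and a budget $N$. Unless P = NP, no polynomial-time algorithm always finds at most $N$ candidates whose variance reduction is at least $c$ times the largest possible.*

*Proof.* After scaling, take distinct points $u_1,u_2,\ldots\in\mathbb Z^D$, and put $N=D+1$. Let the integer $U$ bound the norms of the vectors $(1,u_j)$. Any linearly independent collection of these vectors has Gram determinant at least one. Its smallest singular value is therefore at least $\varsigma=(NU^2)^{-N/2}$.

Fix an integer $R$ with $R^2>64/c$. Let $L$ be the least positive integer with $L^2\ge R^2+\log_2(16N)$, and set

$$\kappa=e^{-R^2/2},\qquad\theta=e^{-L^2/2},\qquad M=3^{L^2}.$$

Then $\theta\le\kappa/(4\sqrt N)$ and $1/M\le\theta^2$, and $M$ is polynomial in $N$. Choose a rational $h>0$ of polynomial bit length with

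$$hU^2\sqrt N\,(1+U/\varsigma)\le\kappa/8.$$

For each index $j_0$, form an instance in $\mathbb R^D\times\mathbb R\times\mathbb R^M$ with candidates

$$a_j=(h^2u_j,\ R+h^3\mathbf 1_{j=j_0},\ 0),\qquad y_i=(0,0,Le_i)\quad(i\le M).$$

Here the $e_i$ are the coordinate vectors, and the target is uniform on the $y_i$. Put $a=(0,R,0)$.

*Independent points give a small reduction.* Consider at most $N$ candidates whose associated $u_j$ are affinely independent. Let $f=f_1+\sum_iw_ik_{y_i}$ be a unit vector in their span, where $f_1=\sum_jv_jk_{a_j}$.

The vectors $k_{y_i}-\theta k_0$ have squared norm $1-\theta^2$. They are orthogonal to each other, to $k_0$, and to all $k_{a_j}$. Hence $W=\sum_iw_i$ satisfies $|W|\le2\sqrt N$, and $\|f_1\|\le1+\theta|W|\le3/2$. Since $\mu(y_i)\le2\theta^2$,

$$|\langle\mu,f\rangle|\le\theta\big(|f_1(0)|+\kappa\big).$$

Let $f_2$ be $f_1$ with the displacement $h^3$ removed. Keeping the first two terms in the series of $\exp(h^4u_i\cdot u_j)$ gives $\|f_2\|\ge h^2\varsigma|v|/2$. As $\|k_x-k_{x'}\|\le|x-x'|$, we get

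$$\|f_1-f_2\|\le h^3|v|\le\tfrac\kappa4\|f_2\|,$$

and so $\|f_2\|\le2$. Now $f_2(0)=\kappa f_2(a)$, which gives $|f_1(0)|\le2.5\kappa$. By (2), the variance reduction is at most $16\theta^2\kappa^2$.

*Dependent points give a large reduction.* Suppose $u_{j_0}$ lies in a minimal affinely dependent set of size at most $N$. There are coefficients on this set with $v_{j_0}=1$, $\sum_jv_j(1,u_j)=0$ and $|v|\le1+U/\varsigma$.

Second derivatives of $x\mapsto k_x$ along unit directions have norm $\sqrt3$. Taylor expansion at $a$ therefore shows that $f=h^{-3}\sum_jv_jk_{a_j}$ is within $hU^2\sum_j|v_j|\le\kappa/8$ of the derivative of $k_x$ at $x=a$ in coordinate $D+1$. That derivative has norm one, and its value at the origin has modulus $R\kappa$. Since $\langle\mu,f\rangle=\theta f(0)$, the variance reduction is at least $R^2\theta^2\kappa^2/4$.

We have $cR^2/4>16$. So if a dependent set of size at most $N$ exists, then for some $j_0$ a $c$-approximation must return one. Running the algorithm for every $j_0$ and testing its outputs by Gaussian elimination decides Khachiyan's problem. ∎

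## 6 DISCUSSION

### 6.1 Choice of Kernel

Table 1 collects the guarantees. In the setting of Huszár and Duvenaud's experiments, the Gaussian kernel in the plane, $N$ steps over the support of the target achieve at least 23% of the optimal reduction. By Theorem 1, $9N$ steps achieve the fraction $1-1/e$ that submodularity would have promised.

| kernel | competing weights | $\Gamma$ | guaranteed fraction after $N$ steps |
|---|---|---|---|
| any in Section 2.1 | non-negative, on $\mathcal X$ | $1$ | $0.33$ |
| Gaussian, $d=1$ | arbitrary | $4/3$ | $0.28$ |
| Gaussian, $d=2$ | arbitrary | $16/9$ | $0.23$ |
| Gaussian | arbitrary | $(4/3)^d$ | $\frac14(3/4)^d$ |
| any scale mixture | arbitrary | $8\cdot18^d$ | $1/(4\Gamma)$ |
| rational quadratic | arbitrary | $8\cdot64^\beta$ | $1/(4\Gamma)$ |

*Table 1: Guarantees for SBQ when the candidates contain the support of the target. Each holds for all targets, budgets and noise levels.*

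In high dimensions the kernel changes the complexity of the design problem. Gaussian and rational quadratic kernels are both analytic, and both give arbitrarily ill-conditioned matrices. Yet constant-factor design is NP-hard for the first and is achieved by SBQ for the second.

### 6.2 Number of Evaluations

Like the submodular bound it replaces, Theorem 1 concerns the variance removed. It does not bound the ratio of the variances that remain. It does give a comparison of costs. If some $N$-node rule leaves a fraction $\varepsilon_0$ of the prior variance, then SBQ leaves at most the fraction $\varepsilon_0+\varepsilon$ after $\lceil4\Gamma N/\varepsilon\rceil$ evaluations. This overhead is the same for singular, multimodal and heavy-tailed targets, and the algorithm need not know $N$.

## 7 CONCLUSIONS

We have shown that greedy node selection for Bayesian quadrature is within a constant factor of the best design, with no incoherence or eigenvalue assumption. The positivity of the target and kernel lets us replace a signed rule by a positive measure, and the number of nodes bounds the mass of that measure. For the Gaussian kernel we determined the exponential rate of the worst-case ratio, and showed that no efficient algorithm removes the dependence on dimension unless P = NP.

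### 7.1 Future Work

Our guarantees cover every candidate set containing the support, but the examples of Section 5 use finite candidate sets. We do not know whether the rate $(3/4)^d$ can be improved when each step searches all of $\mathbb R^d$. The exact ratios in low dimensions also remain open, as does the best dependence on $d$ for Matérn kernels.
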